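# Cluster sets of the double inertial subgradient extragradient method and curves of constant width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgradient extragradient method with double inertial steps is known to converge for quasi-monotone variational inequalities under assumptions that include the existence of a Minty solution and the absence of zeros of the operator on the feasible set. We ask what the iterates accumulate on when these two assumptions are dropped. Suppose that the operator and its derivative are Lipschitz continuous and that the step sizes are sufficiently small. If the feasible set is a convex body in the plane, the iterates either converge to a solution or accumulate exactly on a convex curve of constant width. Every such curve, including the Reuleaux triangle, occurs for some $C^\infty$ operator, while a Minty solution forces the curve to be a circle. If the feasible set is a bounded uniformly convex body in a Hilbert space, the residuals are square summable. In finite dimensions, each cluster point is then an endpoint of a diameter of the cluster set.

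## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be continuous. The variational inequality problem (VIP) asks for a point $v\in C$ with
$$\langle Av,y-v\rangle\ge0,\quad\forall y\in C.$$
We write $S$ for its solution set. A point $v\in C$ is a *Minty solution* if $\langle Ay,y-v\rangle\ge0$ for all $y\in C$. The set $S_D$ of Minty solutions is contained in $S$.

Korpelevich's extragradient method [9] is
$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).$$
Censor, Gibali and Reich [3] replaced the second projection by a projection onto a half-space. Yao, Iyiola and Shehu [18] added two inertial steps and treated pseudo-monotone operators.

Li and Wang [10] studied this scheme for quasi-monotone operators, with both inertial parameters variable and a non-monotone step size (Algorithm 1 below). Their weak convergence theorem requires $S_D\neq\emptyset$ and $Ax\ne0$ on $C$. If zeros are allowed, they show only that each weak cluster point is a Minty solution or a zero of $A$. For related methods, see Ye and He [19], Liu and Yang [11] and the recent papers [15, 16, 17]. Minty solutions are also central to the analysis of non-monotone problems in [1, 7]. For quasi-monotone operators, however, $S_D$ can be empty [8].

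This leaves a natural question: *what does the set of cluster points look like when $A$ has zeros, and possibly no Minty solution?* The limit sets of monotone flows were described by Dafermos and Slemrod [4]. We know of no such description for quasi-monotone operators.

**Our contributions.** Let $A$ be quasi-monotone and Lipschitz continuous on $H$, let $C$ have nonempty interior, and keep the parameter conditions of [10].

- Suppose that $A'$ is Lipschitz continuous, and that $C$ is bounded and either uniformly convex or planar. For sufficiently small step sizes the residuals are square summable, whether or not $S_D$ is empty (Theorem 3.7).
- Under the same assumptions, in finite dimensions, every cluster point is an endpoint of a diameter of the cluster set (Theorem 4.3). In the plane, the cluster set is a point or a curve of constant width (Theorem 4.4).
- Every convex curve of constant width is such a cluster set for some $C^\infty$ operator (Theorem 5.1).
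- If $H=\mathbb R^2$ and $S_D\neq\emptyset$, neither differentiability nor small steps are needed. The iterates converge or accumulate on a full circle around the unique Minty solution (Theorem 4.2).

The proofs use a particular feature of the parameter range in [10]: after a change of variables, Algorithm 1 is an *under-relaxed* proximal point method with a small error. We then compare the sequence with itself, by moving two points backwards along it. The change of variables follows Attouch and Cabot [2]. The view of an extragradient step as an approximate proximal step comes from [13, 14], and the error is controlled by a vector version of Glaeser's inequality [5]. Comparing trajectories after reparametrization is classical in the theory of orbital stability [6].

Sect. 2 contains the geometric lemmas. Sect. 3 treats the residuals and Sect. 4 the cluster sets. Sect. 5 constructs the examples.

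## 2. Preliminaries

We write $B(x,r)$ for the closed ball and $N_C(y)$ for the normal cone of $C$ at $y$.

**Definition 2.1.** The operator $A$ is *quasi-monotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$. Equivalently, for all $x,y\in H$,
$$\langle Ax,x-y\rangle\ge0\quad\text{or}\quad\langle Ay,y-x\rangle\ge0.\tag{1}$$

**Definition 2.2.** A closed convex set $W$ is

(i) *strictly convex* if the midpoint of any two distinct points of $W$ lies in $\operatorname{int}W$;

(ii) *uniformly convex* if for each $\Delta>0$ there is $\chi>0$ such that $B(\frac{y+y'}2,\chi)\subset W$ whenever $y,y'\in W$ and $\|y-y'\|\ge\Delta$;

(iii) *of constant width* if it is compact and $\max_W\langle u,\cdot\rangle-\min_W\langle u,\cdot\rangle$ has the same positive value for all unit vectors $u$.

A *curve of constant width* is the boundary of a planar set as in (iii); see [12]. A *diameter* of a compact set is a segment of maximal length with endpoints in the set.

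**Lemma 2.3.** *Let $\Omega\subset\mathbb R^2$ be compact with diameter $D>0$, and let $U$ be the set of unit vectors $u$ with $Du\in\Omega-\Omega$.*

(i) *For $u\in U$ there is exactly one $z(u)\in\Omega$ with $z(u)-Du\in\Omega$. It is the only maximizer of $\langle u,\cdot\rangle$ on $\operatorname{conv}\Omega$. The map $z$ is $D$-Lipschitz, and $z(-u)=z(u)-Du$.*

(ii) *The set $\operatorname{conv}\Omega$ has constant width if and only if $U$ is the whole circle. It is then strictly convex, and its boundary is $z(U)\subset\Omega$.*

(iii) *If $U$ is not the whole circle and $I$ is a component of $U$, then the continuous, locally injective curves in $z(I)$ or in $z(-I)$ have uniformly bounded length.*

*Proof.* If $z,z-Du\in\Omega$, then each $\zeta\in\operatorname{conv}\Omega$ satisfies $\|\zeta-z+Du\|\le D$, that is,
$$\|\zeta-z\|^2\le2D\langle u,z-\zeta\rangle.\tag{2}$$
This gives maximality and uniqueness. Adding (2) for $(u,\zeta=z(u'))$ and for $(u',\zeta=z(u))$ gives the Lipschitz bound.

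The largest width is $D$, and the width in direction $u$ equals $D$ exactly when $u\in U$. Every boundary point maximizes some $\langle u,\cdot\rangle$. Thus (ii) follows from (i).

For (iii), note that $U=-U$ is closed. So $I$ is a closed arc, possibly a point, of angle $2\omega<\pi$. Let $f$ be a unit vector orthogonal to the midpoint of $I$. For $u,u'\in I$, the vector $z(u)-z(u')$ has nonnegative inner product with $u$ and nonpositive inner product with $u'$. It is therefore orthogonal to some element of $I$, and
$$|\langle f,z(u)-z(u')\rangle|\ge\cos\omega\,\|z(u)-z(u')\|.$$
Along a locally injective curve in $z(I)$, the function $\langle f,\cdot\rangle$ is locally injective, hence monotone. The length of the curve is thus at most $D/\cos\omega$. The same holds for $-I$. ∎

**Lemma 2.4.** *Let $H$ be finite-dimensional, and let $\Omega$ be compact with diameter $D>0$. Suppose that the midpoint of every diameter of $\Omega$ lies in $\operatorname{int}C$. Then there are $h\in(0,D/2)$ and $\chi>0$ such that $B(\frac{y+y'}2,\chi)\subset C$ whenever $y,y'$ lie within distance $h$ of $\Omega$ and $\|y-y'\|\ge D-2h$.*

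*Proof.* Otherwise, take counterexamples for $h=\chi=1/k$. A subsequence converges to a diameter whose midpoint is not in $\operatorname{int}C$. ∎

Away from $S_D$, the values of $A$ lie locally in a pointed cone.

**Lemma 2.5.** *Let $A$ be quasi-monotone and Lipschitz continuous, let $\operatorname{int}C\ne\emptyset$, and let $Z\subset C\setminus S_D$ be weakly compact. There are $\rho>0$ and $\kappa\in(0,1]$ such that each $z\in Z$ admits a unit vector $e$ with*
$$\langle Ax,e\rangle\ge\kappa\|Ax\|,\qquad\langle\nu,e\rangle\ge\kappa\|\nu\|\tag{3}$$
*for all $x\in B(z,\rho)$, $y\in C\cap B(z,\rho)$ and $\nu\in N_C(y)$. If $A$ has an $M$-Lipschitz derivative, there is also $G>0$ such that*
$$\|A'(x)\|^2\le G\|Ax\|\quad\text{whenever }\operatorname{dist}(x,Z)<\rho/2.\tag{4}$$

*Proof.* Since $\operatorname{int}C$ is dense in $C$, the weakly open sets $\{z:\langle A\zeta,z-\zeta\rangle>\eta\}$, with $\zeta\in\operatorname{int}C$ and $\eta>0$, cover $Z$. Hence there are $\zeta_1,\dots,\zeta_k\in\operatorname{int}C$ and $\eta>0$ such that each $z\in Z$ satisfies $\langle A\zeta_i,z-\zeta_i\rangle>\eta$ for some $i$.

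As $Z$ is bounded, we can choose $\rho>0$ so that all $B(\zeta_i,2\rho)$ lie in $C$ and, for such $z$ and $i$,
$$\langle A\zeta,x-\zeta\rangle>0\qquad(x\in B(z,\rho),\ \zeta\in B(\zeta_i,2\rho)).$$
Let $\xi=Ax$, or let $x\in C$ and $\xi\in N_C(x)$. In both cases $\langle\xi,x-\zeta\rangle\ge0$ for all these $\zeta$. Thus $\langle\xi,x-\zeta_i\rangle\ge2\rho\|\xi\|$, and so $\langle\xi,z-\zeta_i\rangle\ge\rho\|\xi\|$. Normalizing $z-\zeta_i$ gives (3).

Now let $\operatorname{dist}(x,Z)<\rho/2$ and $\|v\|\le\rho/2$. Taylor's formula and (3) give
$$\|A'(x)v\|\le\frac{\|A(x+v)\|+\|A(x-v)\|+M\|v\|^2}{2}\le\frac{\|A(x+v)+A(x-v)\|+M\|v\|^2}{2\kappa}\le\frac{\|Ax\|+M\|v\|^2}{\kappa}.$$
If $Ax=0$, let $v\to0$. Otherwise take $\|v\|=\frac\rho2(\|Ax\|/M_0)^{1/2}$, where $M_0$ bounds $\|A\|$ on the $\rho$-neighbourhood of $Z$. This proves (4). ∎

## 3. Convergence of the residuals

We use the following conditions.

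**(C1)** $C$ is closed and convex, and $\operatorname{int}C\neq\emptyset$.

**(C2)** $A:H\to H$ is quasi-monotone and $L$-Lipschitz continuous.

**(C3)** $\mu\in(0,1)$. The sequences $\{\theta_n\},\{\delta_n\},\{\alpha_n\}$ are nondecreasing and, for some $\epsilon>2$,
$$0\le\theta_n\le1,\qquad0\le\delta_n\le\lim_k\delta_k<\min\{1-\sqrt{2/\epsilon},\ \theta_1\},\qquad0<\alpha_n<\frac1{1+\epsilon}.$$

**(C4)** $A$ is Fréchet differentiable and $A'$ is $M$-Lipschitz continuous.

Condition (C3) is the parameter condition of [10]. Conditions (C1)–(C3) are assumed from now on, and (C4) only where stated.

**Algorithm 1** ([10])

1. Choose $x_0,x_1\in H$, $\lambda_1>0$ and $a_n\ge0$ with $\sum a_n<\infty$. Set $n=1$.

2. Compute
$$z_n=x_n+\delta_n(x_n-x_{n-1}),\qquad w_n=x_n+\theta_n(x_n-x_{n-1}),$$
$$y_n=P_C(w_n-\lambda_nAw_n),\qquad u_n=P_{T_n}(w_n-\lambda_nAy_n),$$
where $T_n=\{w:\langle w_n-\lambda_nAw_n-y_n,w-y_n\rangle\le0\}$. Put
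$$\lambda_{n+1}=\min\Big\{\frac{\mu(\|w_n-y_n\|^2+\|u_n-y_n\|^2)}{2\langle Aw_n-Ay_n,u_n-y_n\rangle},\ \lambda_n+a_n\Big\}$$
if the denominator is positive, and $\lambda_{n+1}=\lambda_n+a_n$ otherwise.

3. Compute $x_{n+1}=(1-\alpha_n)z_n+\alpha_nu_n$.

4. Increase $n$ by one and return to step 2.

We omit the stopping test. A choice of $x_0,x_1,\lambda_1,\{a_n\}$, together with the resulting sequences, is called a *run*.

**Lemma 3.1** ([10, Lemmas 3.3 and 3.4, and formula (28)]). *We have $\min\{\mu/L,\lambda_1\}\le\lambda_n\le\lambda_1+\sum a_k$, and $\lambda=\lim\lambda_n$ exists. If $S_D\ne\emptyset$, then $\sum\|x_{n+1}-x_n\|^2<\infty$, and $\lim\|x_n-x^*\|$ exists for every $x^*\in S_D$.*

The proofs of these statements do not use the additional weak closedness assumption of [10].

In Sects. 3 and 4, the letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on $A$, $C$, the data in (C3) and any quantities fixed in the statement at hand. They do not otherwise depend on the run or on $n$.

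We first rewrite the algorithm. The sequence $\gamma_n=(1-\alpha_n)\delta_n+\alpha_n\theta_n$ is nondecreasing. Let $\alpha,\delta,\theta,\gamma$ be the limits of the four parameter sequences. Condition (C3) gives $\alpha<1/3$ and $(1-\delta)^2>2\alpha/(1-\alpha)$. Since $1-\gamma\ge(1-\alpha)(1-\delta)>0$,
$$(1-\gamma)^2>2\alpha(1-\alpha)>4\alpha/3.$$
Put
$$\beta=\frac\gamma{1-\gamma},\qquad s=\frac\alpha{1-\gamma},\qquad b=s(\beta-\theta).$$
Then $s^2<3\alpha/4$, $b\ge-s$ and $s+b\le\alpha/(1-\gamma)^2$. Hence
$$0<s<\tfrac12,\qquad-\tfrac12<b<\tfrac34-s,\qquad b^2<1-s.\tag{5}$$

Let $d_n=x_n-x_{n-1}$ and $r_n=w_n-u_n$. The formula for the projection onto a half-space shows that
$$r_n=\lambda_nAy_n+\nu_n,\qquad\nu_n\in N_C(y_n)\cap N_{T_n}(u_n).$$
Define
$$\beta_n=\sum_{j\ge0}\gamma_n\cdots\gamma_{n+j},\qquad s_n=\alpha_n(1+\beta_{n+1}),\qquad p_n=x_n+\beta_nd_n.$$
Then $\beta_n\to\beta$ and $s_n\to s$. Since $\beta_n=\gamma_n(1+\beta_{n+1})$, the algorithm gives
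$$d_{n+1}=\gamma_nd_n-\alpha_nr_n,\qquad p_{n+1}=p_n-s_nr_n.\tag{6}$$

Next let $c_1=0$ and $c_{n+1}=\gamma_nc_n+\alpha_n\lambda_n$, so that $c_n\to s\lambda$. Put
$$e_n=d_n+c_nAy_n,\qquad\tau_n=\lambda_n-(\beta_n-\theta_n)c_n,\qquad q_n=p_n-\tau_nAy_n.$$
Direct substitution yields
$$e_{n+1}=\gamma_ne_n-\alpha_n\nu_n+c_{n+1}(Ay_{n+1}-Ay_n),\tag{7}$$
$$y_n-q_n=-(\beta_n-\theta_n)e_n-\nu_n+(y_n-u_n).\tag{8}$$
We have $\tau_n\to(1-b)\lambda$. By (5), the ratio $t_n=s_n\lambda_n/\tau_n$ tends to $s/(1-b)\in(0,1)$. For large $n$,
$$p_{n+1}+s_n\nu_n=(1-t_n)p_n+t_nq_n.\tag{9}$$
This is the under-relaxed proximal form mentioned in the introduction.

Since $y_n=P_{T_n}(w_n-\lambda_nAw_n)$, firm nonexpansiveness and the step size rule give
$$\|u_n-y_n\|^2\le\lambda_n\langle Aw_n-Ay_n,u_n-y_n\rangle\le\frac{\mu\lambda_n}{2\lambda_{n+1}}\big(\|w_n-y_n\|^2+\|u_n-y_n\|^2\big).\tag{10}$$
So $\|u_n-y_n\|^2\le\frac{1+\mu}2\|w_n-y_n\|^2$ for large $n$. For each run we can therefore fix an arbitrarily large $n_0$ such that, for $n\ge n_0$,
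$$\|w_n-y_n\|\le K\|r_n\|,\quad\tfrac\lambda2\le\lambda_n\le2\lambda,\quad c_n\le\lambda,\quad\tfrac\lambda4\le\tau_n\le2\lambda,\quad t_n(1-t_n)\ge c.\tag{11}$$

Finally, fix $\sigma\in(0,1)$ with $\sigma^{3/2}>\gamma$. For $n\ge n_0$, put $g_n=\lambda\|Ay_n\|$ and
$$V_n=\sigma^{n-n_0}(\|d_{n_0}\|+\|e_{n_0}\|)+\sum_{k=n_0}^n\sigma^{n-k}\|\nu_k\|,\qquad R_n=V_n+\sum_{k=n_0}^n\sigma^{n-k}g_k.$$

**Lemma 3.2.** *For $n\ge n_0$, the points $x_n,w_n,u_n,p_n,q_n,p_{n+1}$ lie within $KR_n$ of $y_n$. Moreover, $\|d_n\|\le KR_n$ and $\|y_{n+1}-y_n\|\le KR_{n+1}$.*

*Proof.* We have $\|r_n\|\le2g_n+\|\nu_n\|$. Iterating (6) gives $\|d_n\|\le KR_n$. The other bounds follow from the definitions, from (11) and from $R_{n+1}\ge\sigma R_n$. ∎

**Lemma 3.3.** *If $C$ is bounded, then $\limsup R_n\le K\lambda$.*

*Proof.* Put $f_n=-d_n/s$, $Q_n=\|r_n\|+\|f_n\|$ and
$$\Gamma_n=\operatorname{dist}(p_n,C)^2+\frac s{1-\gamma}\|f_n\|^2.$$
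Let $z=P_Cp_n$. Note that
$$p_n=u_n+r_n-s(\beta_n-\theta_n)f_n,\qquad f_{n+1}=\gamma_nf_n+(\alpha_n/s)r_n.$$
By (11), $\|p_n-z\|\le\|p_n-y_n\|\le KQ_n$. Hence $\Gamma_n\le KQ_n^2$ and $\|u_n-z\|\le KQ_n$. Since $z\in T_n$ and $A$ is bounded on $C$,
$$\langle r_n,u_n-z\rangle\ge\lambda_n\langle Ay_n,u_n-z\rangle\ge-K\lambda Q_n.$$

Expand $\|p_{n+1}-z\|^2$ by (6), and use
$$\|\gamma f+(1-\gamma)r\|^2-\|f\|^2\le(1-\gamma)(\|r\|^2-\|f\|^2).$$
Since the parameters converge, we obtain
$$\Gamma_{n+1}-\Gamma_n\le-s\big[(1-s)\|r_n\|^2-2b\langle r_n,f_n\rangle+\|f_n\|^2\big]+o(1)Q_n^2+K\lambda Q_n.$$
The bracket is positive definite by (5). Thus $\Gamma_{n+1}\le\Gamma_n-cQ_n^2+K\lambda^2$ for large $n$. With $\Gamma_n\le KQ_n^2$, this gives first $\limsup\Gamma_n\le K\lambda^2$ and then $\limsup Q_n\le K\lambda$. It remains to note that $g_n\le K\lambda$ and $\|\nu_n\|\le Q_n+2g_n$. ∎

The next lemma bounds the error $E_n=\lambda\|Aq_n-Ay_n\|$ in the proximal step.

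**Lemma 3.4.** *Assume (C4), and fix $\Lambda,G>0$. Suppose that*
$$\lambda\le\Lambda\qquad\text{and}\qquad\|A'(y_n)\|^2\le G\|Ay_n\|\quad(n\ge n_0).\tag{12}$$
*Let $N>n_0$, and suppose that $R_n\le\eta\le1$ for $n\ge N-1$. Then, for every finite interval $J$ of integers $\ge N$,*
$$\sum_{n\in J}E_n\le K\Big(\sqrt\eta\sum_{n\in J}\|\nu_n\|+\lambda\sum_{n\in J}g_n^2+\eta\Big).$$

*Proof.* On $B(y_n,KR_n)$ we have
$$\|A'\|\le(GR_n/\lambda)^{1/2}+\min\{L,KMR_n\}\le K(R_n/\lambda)^{1/2}.$$
Consequently, for $x$ in this ball,
$$\lambda\|Ax-Ay_n\|\le K(\lambda R_n)^{1/2}\|x-y_n\|.\tag{13}$$
Now (7) and Lemma 3.2 give
$$\|e_{n+1}\|\le\gamma\|e_n\|+\|\nu_n\|+K\lambda^{1/2}R_{n+1}^{3/2}.$$
Since $R_k\le\sigma^{k-n}R_n$ for $k\le n$, and $\gamma<\sigma^{3/2}$, iteration yields $\|e_n\|\le K(V_n+\lambda^{1/2}R_n^{3/2})$.

By (10) and (13), $\|u_n-y_n\|\le K\lambda^{1/2}R_n^{3/2}$. Hence (8) gives $\|y_n-q_n\|\le K(V_n+\lambda^{1/2}R_n^{3/2})$. Applying (13) once more,
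$$E_n\le K(R_n^{1/2}V_n+\lambda R_n^2).$$
To sum this over $J$, use
$$V_n=\sigma V_{n-1}+\|\nu_n\|,\qquad R_n^2\le\sigma R_{n-1}^2+\frac{(g_n+\|\nu_n\|)^2}{1-\sigma}.$$
These relations give $\sum_JV_n\le K(\sum_J\|\nu_n\|+\eta)$ and $\sum_JR_n^2\le K(\sum_Jg_n^2+\eta\sum_J\|\nu_n\|+\eta^2)$, which proves the claim. ∎

The following lemma replaces the usual estimate of the distance to a Minty solution.

**Lemma 3.5.** *Assume (C4), and fix $\Lambda,G,D_1,\Delta,h,\chi>0$. There are $\lambda_0,\eta_0>0$ with the following property. Let a run satisfy (12), and suppose that, for some $N>n_0$ and $0<\eta\le\eta_0$:*

(a) *$R_n\le\eta$ for $n\ge N-1$, and $\|y_n-y_m\|\le D_1$ for $n,m\ge N$;*

(b) *$B(\frac{y_n+y_m}2,\chi)\subset C$ whenever $n,m\ge N$ and $\|y_n-y_m\|\ge\Delta$;*

(c) *$D:=\limsup_{n,m\to\infty}\|y_n-y_m\|\ge\Delta+h$;*

(d) *either $\lambda\le\lambda_0$ or $\sum_{n\ge N}g_n^2\le\eta$.*

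*Then $\sum(g_n^2+\|\nu_n\|)<\infty$, and*
$$\sup_{m\ge N}\|y_n-y_m\|^2\ge D^2-K\eta\quad\text{for every }n\ge N.\tag{14}$$

*Proof.* By (c) and Lemma 3.2, there are arbitrarily large $i,j>N$ with $\|p_i-p_j\|\ge D-K\eta$. Place two walkers at $p_i$ and $p_j$. They will move backwards, one at a time, through the labelled points $p_n,q_n$ with $n\ge N$. We stop as soon as one of them reaches $p_N$. Until then, one of two cases applies.

*Case I: a walker is at $p_{n+1}$, with $n\ge N$.* Let the other walker be at $z\in\{p_m,q_m\}$, and suppose for now that
$$\|p_{n+1}-z\|\ge\Delta+h/2.\tag{15}$$
For small $\eta_0$ this implies $\|y_n-y_m\|\ge\Delta$. Since $\nu_n\in N_C(y_n)$, (b) gives $\langle\nu_n,y_n-y_m\rangle\ge2\chi\|\nu_n\|$. Hence, again for small $\eta_0$,
$$\langle\nu_n,p_{n+1}-z\rangle\ge\chi\|\nu_n\|.$$
It follows from (9) and (11) that
$$\begin{aligned}(1-t_n)\|p_n-z\|^2+t_n\|q_n-z\|^2&=\|p_{n+1}+s_n\nu_n-z\|^2+t_n(1-t_n)\|p_n-q_n\|^2\\&\ge\|p_{n+1}-z\|^2+c(g_n^2+\|\nu_n\|).\end{aligned}$$
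Move the walker to whichever of $p_n,q_n$ is farther from $z$. The squared distance between the walkers increases by at least $c(g_n^2+\|\nu_n\|)$.

*Case II: the walkers are at $q_n$ and $q_m$.* By (1), we may assume that $\langle Aq_n,q_n-q_m\rangle\ge0$. Then
$$\|p_n-q_m\|^2\ge\|q_n-q_m\|^2+2\tau_n\langle Ay_n,q_n-q_m\rangle\ge\|q_n-q_m\|^2-KE_n.$$
Move the walker from $q_n$ to $p_n$.

At any stage, the indices $n$ of the Case I moves of a given walker form an interval $J$. Its Case II moves have distinct indices in $J$. By Lemma 3.4, its total contribution to the squared distance is at least
$$(c-K\lambda)\sum_Jg_n^2+(c-K\sqrt\eta)\sum_J\|\nu_n\|-K\eta.$$
If $\lambda_0$ and $\eta_0$ are small, then under either alternative in (d) this is at least
$$\frac c2\sum_J(g_n^2+\|\nu_n\|)-K\eta.\tag{16}$$
The squared distance therefore stays above $D^2-K\eta$, which exceeds $(\Delta+h/2)^2$ for small $\eta_0$. By induction on the moves, (15) holds whenever it is needed.

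The process ends after finitely many moves. The walker that reaches $p_N$ has visited every $p_n$ with $N\le n\le\min\{i,j\}$. Together with Lemma 3.2, this proves (14) for these $n$. The final distance is at most $D_1+K\eta$, so (16) also gives
$$\sum_{N\le n<\min\{i,j\}}(g_n^2+\|\nu_n\|)\le K.$$
Now let $i,j\to\infty$. ∎

In the plane, condition (b) will come from the next lemma, which does not use (C4).

**Lemma 3.6.** *Let $H=\mathbb R^2$, and let $\Omega\subset C\setminus S_D$ be compact with diameter $D>0$. Suppose that for every $\eta>0$ there is a run such that*

(a) *$R_n\le\eta$ and $\operatorname{dist}(y_n,\Omega)\le\eta$ for all large $n$;*

(b) *each point of $\Omega$ is within $\eta$ of $y_n$ for infinitely many $n$.*

*Then $\operatorname{conv}\Omega$ has constant width.*

*Proof.* Suppose not. In the notation of Lemma 2.3, fix a component $I$ of $U$ and a vector $u\in I$. Let $\ell_0$ be the length bound in Lemma 2.3(iii). Take $\rho,\kappa$ from Lemma 2.5 with $Z=\Omega$, and fix $T>\ell_0/\kappa$.

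For small $\eta$, take a run as in the hypothesis, with (a) valid for $n\ge N$. By (b), the polygon $p_N,p_{N+1},\dots$ has infinite length. Place two walkers at vertices within $K\eta$ of $z(u)$ and $z(-u)$. Choose these vertices so that the length of the polygon from $p_N$ to each of them exceeds $2T$.

When the walkers are at $p_{n+1}$ and $p_{m+1}$, we may assume by (1) that $\langle Ay_n,y_n-y_m\rangle\ge0$. Then $\langle r_n,y_n-y_m\rangle\ge0$. By (6) and Lemma 3.2,
$$\|p_n-p_{m+1}\|^2\ge\|p_{n+1}-p_{m+1}\|^2-K\eta\|p_n-p_{n+1}\|.$$
Move the first walker along the edge to $p_n$ at unit speed, and repeat this procedure for a total time $2T$.

The edges have length at most $K\eta$. So the walkers stay within $K\eta$ of $\Omega$, and their distance stays above $D-o(1)$ as $\eta\to0$. By the Arzelà–Ascoli theorem, along a sequence $\eta\to0$ their paths converge uniformly to continuous paths $\xi,\xi'$ in $\Omega$ with $\|\xi-\xi'\|\equiv D$. The direction $(\xi-\xi')/D$ starts at $u$ and remains in $U$, hence in $I$. Thus $\xi$ lies in $z(I)$ and $\xi'$ lies in $z(-I)$.

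One of the walkers travels a length of at least $T$. Parametrize the first part of its path by arc length on $[0,T]$, and pass to a further uniform limit $\zeta$. This curve lies in $z(I)$ or in $z(-I)$.

Fix $t_0\in[0,T]$, and let $e$ be the vector in (3) at $\zeta(t_0)$. For small $\eta$, the edges $p_n-p_{n+1}=s_nr_n$ traversed at parameters within $\rho/2$ of $t_0$ satisfy $\langle e,r_n\rangle\ge\kappa\|r_n\|$. In the limit,
$$\langle e,\zeta(t')-\zeta(t)\rangle\ge\kappa(t'-t)\quad\text{for }t<t'\text{ near }t_0.$$
So $\zeta$ is locally injective and has length at least $\kappa T>\ell_0$, a contradiction. ∎

**Theorem 3.7.** *Assume (C1)–(C4). Let $C$ be bounded, and suppose that $C$ is uniformly convex or that $H=\mathbb R^2$. Then there is $\bar\lambda>0$ such that every run with $\lambda_1+\sum a_n\le\bar\lambda$ is bounded and satisfies*
$$\sum_{n=1}^\infty\big(\|x_{n+1}-x_n\|^2+\|w_n-y_n\|^2\big)<\infty.\tag{17}$$
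*In particular, every strong cluster point of $\{x_n\}$ belongs to $S$.*

*Proof.* Boundedness follows from Lemmas 3.2 and 3.3. The last assertion follows from (17) by passing to the limit in the definition of $y_n$. If $S_D\ne\emptyset$, then (17) follows from Lemma 3.1, (6) and (11).

Let $S_D=\emptyset$. It suffices to prove
$$\sum(g_n^2+\|\nu_n\|)<\infty,\tag{18}$$
because then $\sum R_n^2<\infty$ and Lemma 3.2 applies. Take $\rho,\kappa,G$ from Lemma 2.5 with $Z=C$. Put $\Lambda=1$ and $D_1=\operatorname{diam}C$, and require $\bar\lambda\le1$. Then (12) holds.

Suppose first that $\limsup_{n,m}\|y_n-y_m\|<\rho$. For some $N$, all $y_n$ with $n\ge N$ lie in $B(y_N,\rho)$. By (3) and (6),
$$\langle e,p_n-p_{n+1}\rangle\ge c(g_n+\|\nu_n\|)$$
for a fixed unit vector $e$ and all large $n$. Since $\{p_n\}$ is bounded, (18) follows. It remains to consider runs with $\limsup_{n,m}\|y_n-y_m\|\ge\rho$.

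*Case I: $C$ is uniformly convex.* Take $\Delta=h=\rho/2$ and the corresponding $\chi$. Let $\lambda_0,\eta_0$ be given by Lemma 3.5. By Lemma 3.3, we can choose $\bar\lambda\le\lambda_0$ so that $\limsup R_n<\eta_0$. Lemma 3.5 then gives (18).

*Case II: $H=\mathbb R^2$.* If no $\bar\lambda$ works, there is a sequence of runs violating (18) whose limiting step sizes tend to zero. Let $\Omega_k\subset C$ be the cluster set of $\{y_n\}$ in the $k$-th run. Along a subsequence, $\Omega_k$ converges in the Hausdorff metric to a compact set $\Omega$ of diameter $D\ge\rho$.

By Lemmas 3.3 and 3.6, $\operatorname{conv}\Omega$ has constant width. It is strictly convex and contained in $C$, so Lemma 2.4 provides $h$ and $\chi$. For large $k$, the $k$-th run satisfies the hypotheses of Lemma 3.5 with $\Delta=D-2h$. Hence it satisfies (18), a contradiction. ∎

**Remark 3.8.** The threshold $\bar\lambda$ depends on $A$, $C$ and the data in (C3), but not on the starting points. Our proof does not give it explicitly. The theorem covers balls in every Hilbert space, but not polyhedra of dimension three or more. We do not claim that (C4) is the weakest possible smoothness assumption.

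## 4. The cluster set

In this section $H$ is finite-dimensional, and $\Omega$ denotes the set of cluster points of $\{x_n\}$.

**Lemma 4.1.** *Let a run be bounded, with $x_{n+1}-x_n\to0$. Then $x_n-y_n\to0$ and $\Omega\subset S$. If $\{x_n\}$ does not converge, then $\Omega\cap S_D=\emptyset$, $A$ vanishes on $\Omega$, and*
$$g_n+\|\nu_n\|=O(\|d_n\|+\|d_{n+1}\|).$$
*In that case $R_n\to0$.*

*Proof.* By (6) and (11), $r_n\to0$ and $w_n-y_n\to0$. This gives the first assertions. If $\Omega$ contains a point of $S_D$, then $\{x_n\}$ converges to it by Lemma 3.1. Otherwise, apply (3) with $Z=\Omega$. For large $n$ it gives
$$\kappa(\lambda_n\|Ay_n\|+\|\nu_n\|)\le\|r_n\|.$$
The remaining claims follow from (6). ∎

**Theorem 4.2.** *Let $H=\mathbb R^2$, and assume (C1)–(C3).*

(i) *If a run is bounded, $x_{n+1}-x_n\to0$, and $\{x_n\}$ does not converge, then $\operatorname{conv}\Omega$ has constant width and its boundary lies in $\Omega$.*

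(ii) *If $S_D\neq\emptyset$, then every run either converges to a point of $S$ or has a full circle of zeros of $A$ as its cluster set. In the second case, $S_D$ consists only of the centre of this circle.*

*Proof.* For (i), Lemma 4.1 shows that the given run satisfies the hypotheses of Lemma 3.6 for every $\eta$. Now apply Lemma 2.3(ii).

For (ii), Lemma 3.1 shows that the run is bounded and that $x_{n+1}-x_n\to0$. If it does not converge, the same lemma puts $\Omega$ on a circle centred at any given $x^*\in S_D$. By (i), $\Omega$ contains a closed convex curve. So $\Omega$ is that whole circle, and $x^*$ is its centre. ∎

**Theorem 4.3.** *Let $H$ be finite-dimensional, and assume (C1)–(C4). Consider a bounded run with $\sum\|x_{n+1}-x_n\|^2<\infty$. Suppose that $H=\mathbb R^2$, or that $C$ is strictly convex, or that $\Omega\subset\operatorname{int}C$. Then*
$$\max_{z'\in\Omega}\|z-z'\|=\operatorname{diam}\Omega\quad\text{for every }z\in\Omega.$$

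Boundedness and square summability are automatic when $S_D\ne\emptyset$, and also under the assumptions of Theorem 3.7.

*Proof.* We may assume that $D=\operatorname{diam}\Omega>0$. In each of the three cases, the midpoint of every diameter of $\Omega$ lies in $\operatorname{int}C$. For $H=\mathbb R^2$ this follows from Theorem 4.2(i) and Lemma 2.3(ii). Take $h,\chi$ from Lemma 2.4, and put $\Delta=D-2h$ and $D_1=D+1$.

By Lemma 4.1, $R_n\to0$ and $\sum g_n^2<\infty$. By (4) with $Z=\Omega$, condition (12) holds with $\Lambda=\lambda$ if $n_0$ is large. Thus, for each $\eta\in(0,\eta_0]$, Lemma 3.5 applies for all large $N$, through the second alternative in (d).

In (14), let $y_n\to z$ along a subsequence, and then let $N\to\infty$. We obtain
$$\max_{z'\in\Omega}\|z-z'\|^2\ge D^2-K\eta.$$
Finally, let $\eta\to0$. ∎

**Theorem 4.4.** *Let $H=\mathbb R^2$, assume (C1)–(C4), and let $C$ be bounded. Consider a run with $\lambda_1+\sum a_n\le\bar\lambda$, where $\bar\lambda$ is as in Theorem 3.7. Then either $\{x_n\}$ converges to a point of $S$, or $\Omega$ is a curve of constant width on which $A$ vanishes.*

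*Proof.* By Theorem 3.7, Lemma 4.1 applies. Suppose that $\{x_n\}$ does not converge. By Theorem 4.2(i), $\operatorname{conv}\Omega$ has constant width and its boundary lies in $\Omega$. By Theorem 4.3 and Lemma 2.3(i), every point of $\Omega$ lies on this boundary. ∎

## 5. Examples

We now show that the list in Theorem 4.4 is exact.

**Theorem 5.1.** *Let $W\subset\mathbb R^2$ be a convex set of constant width. There is a compactly supported, $C^\infty$, quasi-monotone operator $A:\mathbb R^2\to\mathbb R^2$ with the following property. Take any closed convex $C$ with $W\subset\operatorname{int}C$, any parameters satisfying (C3), and any $\lambda_1$ and $\{a_n\}$ allowed in Algorithm 1. If $x_0=x_1\notin W$ is sufficiently close to $W$, then the cluster set of $\{x_n\}$ is exactly $\partial W$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and let $D$ be the width of $W$. Write $z(\vartheta)$ for the point $z(e^{i\vartheta})$ of Lemma 2.3, applied to $W$. For $x\notin W$, put
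$$\rho(x)=\operatorname{dist}(x,W),\qquad\mathbf n(x)=\nabla\rho(x)=e^{i\vartheta(x)}.$$
The map $(\vartheta,\rho)\mapsto z(\vartheta)+\rho e^{i\vartheta}$ gives locally bi-Lipschitz coordinates outside $W$.

The Lipschitz and maximality properties in Lemma 2.3(i) imply that $z'(\vartheta)=k(\vartheta)ie^{i\vartheta}$ almost everywhere, with $0\le k\le D$. Therefore
$$\nabla\vartheta=\frac{i\mathbf n}{k+\rho}\quad\text{almost everywhere}.\tag{19}$$

*Step 1: the operator.* Let $O=\{0<\rho<1\}$. The function $\psi_0=\vartheta-\rho$ is defined on $O$ modulo $2\pi$ and is locally Lipschitz. Almost everywhere,
$$\langle\nabla\psi_0,\mathbf n\rangle=-1,\qquad\langle\nabla\psi_0,i\mathbf n\rangle\ge\frac1{D+1}.$$
Take a locally finite smooth partition of unity $\{\chi_j\}$ on $O$, with supports in closed discs contained in $O$. Near the $j$-th disc, let $f_j$ be a mollification of a branch of $\psi_0$, minus that branch. The function $f_j$ does not depend on the branch.

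Then $\psi=\psi_0+\sum\chi_jf_j$ is smooth modulo $2\pi$. Its gradient is a convex combination of mollifications of $\nabla\psi_0$, plus $\sum f_j\nabla\chi_j$. Since $\mathbf n$ is continuous and $\nabla\psi_0$ is locally bounded, sufficiently small mollification radii give
$$\langle\nabla\psi,\mathbf n\rangle<0,\qquad\langle\nabla\psi,i\mathbf n\rangle>0,\qquad\frac\rho2\le\varphi:=\vartheta-\psi\le\frac{3\rho}2.\tag{20}$$
Regarded as a function of $(\vartheta,\rho)\in\mathbb R\times(0,1)$, $\psi$ is thus increasing in $\vartheta$ and decreasing in $\rho$. Also $0<\varphi<\pi/2$.

Define
$$A=\sum_j\varepsilon_j\chi_j\,ie^{i\psi},$$
where $\varepsilon_j>0$ is so small that the $j$-th term has $C^j$ norm at most $2^{-j}$. Then $A$ is $C^\infty$ and is nonzero exactly on $O$. There it has direction
$$ie^{i\psi}=\cos\varphi\;i\mathbf n+\sin\varphi\;\mathbf n.\tag{21}$$
All derivatives of $A$ vanish on $W$, so
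$$\|Ax\|+\|A'(x)\|=O(\rho(x)^3).\tag{22}$$

*Step 2: quasi-monotonicity.* It suffices to check (1) for distinct $x,x'\in O$ with $\rho(x)\ge\rho(x')$. Rotate the coordinates so that $x-x'$ is a positive real number. Let $\vartheta,\vartheta'\in(-\pi,\pi]$ be the angular coordinates of $x,x'$, and let $\psi,\psi'$ be the corresponding values of $\psi$. Suppose that (1) fails. This means that
$$\sin\psi>0>\sin\psi'.$$

Convexity of the function $\rho$ gives $\cos\vartheta\ge0$ and $\cos\vartheta\ge\cos\vartheta'$. Since $0<\varphi<\pi/2$ and $\sin\psi>0$, we get
$$0<\psi<\vartheta\le\pi/2,\qquad|\vartheta'|\ge\vartheta.$$

Because $W$ has constant width, $z(0)$ and $z(\pi)$ have the same imaginary part $m$. For every angle $\omega$,
$$(\operatorname{Im}z(\omega)-m)\sin\omega\ge0.\tag{23}$$
Indeed, if $\cos\omega\ge0$, this follows from $\langle e^{i\omega},z(\omega)-z(0)\rangle\ge0$ and $\operatorname{Re}z(\omega)\le\operatorname{Re}z(0)$. If $\cos\omega<0$, use $z(\pi)$ in place of $z(0)$.

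By (23), $\operatorname{Im}x>m$. If $\vartheta'<0$, then (23) would give $\operatorname{Im}x'<m$, although $\operatorname{Im}x'=\operatorname{Im}x$. Hence $\vartheta\le\vartheta'\le\pi$. The monotonicity of $\psi$ in its two variables now gives
$$0<\psi\le\psi'<\vartheta'\le\pi.$$
This contradicts $\sin\psi'<0$.

*Step 3: the iterates.* In this step, constants may depend on $\lambda_1$ and on $\lambda_{\max}=\lambda_1+\sum a_k$, but not on $x_1$ or $n$. Put $\rho_n=\rho(p_n)$, $F_n=Ap_n$ and $K_0=4\lambda_{\max}/(1-\gamma)$. We claim that, if $\rho_1>0$ is small, then for all $n$
$$0<\rho_n\le\rho_1,\qquad\|d_n\|\le K_0\|F_n\|.\tag{24}$$
This holds for $n=1$, because $d_1=0$.

Assume (24) at index $n$. The point $w_n-\lambda_nAw_n$ is within $O(\|F_n\|)=O(\rho_n^3)$ of $p_n$, and hence lies in $C$. So it equals $y_n$, and $T_n=H$ and $\nu_n=0$. By (22) and (6),
$$\|Ay_n-F_n\|+\|F_{n+1}-F_n\|=O(\rho_n^3)\|F_n\|.$$
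It follows that
$$\|d_{n+1}\|\le(\gamma K_0+2\lambda_{\max})\|F_n\|=\tfrac{1+\gamma}2K_0\|F_n\|\le K_0\|F_{n+1}\|.$$

Let $l_n=s_n\lambda_n\|F_n\|=O(\rho_n^3)$. On the segment $[p_n,p_{n+1}]$, the vector $\mathbf n$ varies by $O(l_n/\rho_n)=O(\rho_n^2)$. By (6) and (21), at every point of this segment,
$$\langle\mathbf n,p_{n+1}-p_n\rangle=-l_n\big(\sin\varphi(p_n)+O(\rho_n^2)\big),$$
$$\langle i\mathbf n,p_{n+1}-p_n\rangle=-l_n\big(\cos\varphi(p_n)+O(\rho_n^2)\big).$$
The first formula and (20) give
$$(1-2l_n)\rho_n\le\rho_{n+1}\le(1-l_n/4)\rho_n.\tag{25}$$
This completes the induction.

Let $\vartheta_n$ be the value at $p_n$ of a continuous lift of $\vartheta$ along the polygon. The second formula and (19) give
$$\frac{l_n}{2(D+1)}\le\vartheta_n-\vartheta_{n+1}\le\frac{4l_n}{\rho_n}.\tag{26}$$
Here we integrate (19) along almost every nearby parallel segment and pass to the limit.

If $\rho_n$ had a positive limit, then $l_n$ would be bounded away from zero, contradicting (25). Thus $\rho_n\to0$, and the left inequality in (25) forces $\sum l_n=\infty$. By (26), $\vartheta_n\to-\infty$ with increments tending to zero. Hence $e^{i\vartheta_n}$ accumulates at every unit vector. Since $p_n=z(\vartheta_n)+\rho_ne^{i\vartheta_n}$ and $x_n-p_n\to0$, the cluster set of $\{x_n\}$ is $\partial W$. ∎

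**Example 5.2.** Let $W$ be a Reuleaux triangle, and let $C$ be a closed disc containing $W$ in its interior. For the operator and starting points of Theorem 5.1, the iterates wind around $W$ infinitely often and accumulate on its three arcs, including the corners. This cluster set is not a circle, so Theorem 4.2(ii) shows that $S_D=\emptyset$. Nevertheless, Theorem 3.7 applies: with sufficiently small step sizes, every cluster point of every run solves the VIP.
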